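\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\fq}{\mathfrak q}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{The Exact Regret of Time-Varying GP-UCB\\ and the Limits of Logarithmic Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading-order regret of GP-UCB when the reward function is a smooth Gaussian process that drifts at a small rate $\epsilon$. For the squared exponential kernel, Mandl and Kekkonen recently obtained average regret $\widetilde{\mathcal O}(\epsilon^{1/4})$ with a constant exploration parameter $\beta\asymp\log(1/\epsilon)$. We prove that this exponent cannot be improved by any exploration schedule, adaptive or not, that stays polylogarithmic in $1/\epsilon$. The lower bound also covers the greedy policy and expected improvement. For their tuning, and for a polynomial range of larger $\beta$, we show that the expected average regret is asymptotically
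\[
\frac{\bar d}{2}\,\frac{(\sigma^2\epsilon)^{1/4}}{\sqrt\beta},
\]
where $\sigma^2$ is the noise variance and $\bar d$ is the expected number of interior coordinates of the maximizer. The rescaled regret of a typical round has a chi-square limit. Regret therefore decreases with $\beta$ in this range, and on a continuous domain the best constant exploration parameter grows at least polynomially in $1/\epsilon$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner that optimizes a slowly changing system can never stop experimenting, because what it has learned keeps going out of date. Bayesian optimization handles this with a Gaussian process (GP) model of the objective and an acquisition rule that rewards uncertainty. In GP-UCB \citep{srinivas2012}, one parameter $\beta$ sets the size of that reward.

\citet{bogunovic2016} introduced a Markov model in which the objective drifts at rate $\epsilon$, together with a time-varying version of GP-UCB. Cumulative regret $R_T$ is then linear in $T$, and the question is how fast $R_T/T$ vanishes with $\epsilon$. For the squared exponential kernel, they proved the rate $\widetilde{\mathcal O}(\epsilon^{1/6})$, and the analysis of \citet{imamura2020} gives $\widetilde{\mathcal O}(\epsilon^{1/5})$. \citet{mandl2026} reached $\widetilde{\mathcal O}(\epsilon^{1/4})$ and showed that $\beta$ may be held constant in time. Balancing the terms of their bound suggests $\beta\asymp\log(1/\epsilon)$.

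Lower bounds have remained far from these rates. \citet{bogunovic2016} showed that every policy has average regret $\Omega(\epsilon)$. \citet{bardou2025} proved linear regret for a wide class of temporal kernels, with a coefficient that is typically very small. The lower bounds of \citet{cai2025} concern a frequentist model with a variation budget. These results do not say whether $1/4$ is the true exponent of the algorithm, or whether logarithmic tuning is a good choice.

This paper answers both questions for smooth stationary kernels on the cube. For the tuning of \citet{mandl2026}, and for all larger $\beta=o(\epsilon^{-1/14})$, we prove
\begin{equation}
\frac{\E[R_T]}{T}=\Big(\frac{\bar d}{2}+o(1)\Big)\frac{(\sigma^2\epsilon)^{1/4}}{\sqrt\beta}.
\label{eq:intro}
\end{equation}
The kernel enters only through $\bar d$, the expected dimension of the face of the cube that contains the maximizer. The lower bound in \eqref{eq:intro} is more general: it holds for every history-dependent schedule with $0\le\beta_t\le\beta$, provided $1\ll\beta\ll\epsilon^{-1/2}$. Thus no further analysis can raise the exponent $1/4$ under logarithmic tuning, while a polynomially larger $\beta$ does raise it.

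A heuristic explains the formula. Drift keeps the posterior variance of the height of the peak near $p=\sigma\sqrt\epsilon$. This uncertainty dominates the exploration bonus, although it says nothing about where the peak is. Let $\Sigma$ be the posterior covariance of the gradient at an interior peak with Hessian $-H$. A displacement $u$ lowers the posterior mean by about $u^\top Hu/2$ and raises the bonus by only about $\sqrt{\beta/p}\,u^\top\Sigma u/2$. The algorithm therefore lets $\Sigma$ grow to $\sqrt{p/\beta}\,H$ before it probes the slope. The resulting regret is $\operatorname{tr}(H^{-1}\Sigma)/2=(d/2)\sqrt{p/\beta}$, and the curvature has cancelled.

The closest precedents for this mechanism are static. \citet{banerjee2023} showed that low regret on a curved action set forces the design matrix to grow in all directions. \citet{fan2025} found the precise growth for LinUCB on the unit ball, including its dependence on the exploration parameter, and derived a central limit theorem. \citet{benyahmed2026} study LinUCB with small confidence radii on curved sets, and \citet{han2024} give precise regret formulas for UCB with finitely many arms. Quadratic behavior near the maximum also underlies the static GP bounds of \citet{scarlett2018}. In our setting the posterior is infinite-dimensional and never settles, and the peak moves. Our main tool is the observation that the Kalman gain controls the displacement of a UCB query, and that the drift limits the mean square of this gain.

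Section~\ref{sec:problem} describes the model and the policies. Section~\ref{sec:main} states the lower bound and the exact asymptotics. Section~\ref{sec:implications} draws consequences for known rates, for tuning, and for other acquisition rules. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs of the main results.

\section{Problem setting}
\label{sec:problem}

Let $\cS=[0,1]^d$, let $g,g_1,g_2,\dots$ be independent draws from $\mathcal{GP}(0,k_S)$, and put $\rho=\sqrt{1-\epsilon}$. In the model of \citet{bogunovic2016}, rewards and observations are
\begin{equation}
f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1},\qquad y_t=f_t(x_t)+z_t,
\label{eq:model}
\end{equation}
with independent noise $z_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Each $f_t$ has the law of $g$. With $x_t^\star$ a maximizer of $f_t$, the regret is
\[
r_t=f_t(x_t^\star)-f_t(x_t),\qquad R_T=\sum_{t=1}^Tr_t.
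\]

\begin{assumption}[Smooth stationary kernel]
\label{ass:kernel}
We have $k_S(x,x')=\int\cos(\xi\cdot(x-x'))\,\hat k(\xi)\,d\xi$ for an even, everywhere positive probability density $\hat k$ on $\mathbb R^d$, and $\int|\xi|^{2\nu_0}\hat k(\xi)\,d\xi<\infty$ for some $\nu_0>\max\{2,1+d/2\}$.
\end{assumption}

This assumption is in force throughout. It covers the squared exponential kernel in every dimension and Mat\'ern kernels with $\nu>\max\{2,1+d/2\}$, with any lengthscale.

Let $\cF_t$ be generated by the first $t-1$ queries and observations and by the internal randomness of the policy. The query $x_t$ is $\cF_t$-measurable. We write $\mu_t$, $k_t$ and $\sigma_t^2$ for the mean, covariance and variance functions of $f_t$ given $\cF_t$; \citet{mandl2026} index these by $t-1$. A policy has \emph{exploration level at most $\beta$} if, in every round $t\le T$,
\begin{equation}
x_t\in\arg\max_{x\in\cS}\big(\mu_t(x)+\sqrt{\beta_t}\,\sigma_t(x)\big)
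\quad\text{for some $\cF_t$-measurable }\beta_t\in[0,\beta].
\label{eq:ucb}
\end{equation}
Ties may be broken in any measurable way. The case $\beta_t\equiv\beta$ is \emph{constant-$\beta$ TV-GP-UCB}, Algorithm~1 of \citet{mandl2026}. The case $\beta_t\equiv0$ is the greedy policy.

Let $D$ be the number of coordinates of the maximizer of $g$ that lie strictly between $0$ and $1$. The maximizer is almost surely unique, and $\bar d:=\E[D]$ is positive (Lemma~\ref{lem:growth}). The two scales of the problem are
\begin{equation}
p:=\sigma\sqrt\epsilon,\qquad \Gamma:=\sqrt{p/\beta}=\frac{(\sigma^2\epsilon)^{1/4}}{\sqrt\beta}.
\label{eq:scales}
\end{equation}
Limits are taken along an arbitrary sequence of parameters $(\epsilon,T,\beta)$ and policies with
\[
\epsilon\to0,\qquad T\ge1/\epsilon,
\]
and with $d$, $k_S$ and $\sigma$ fixed. The results are thus uniform over all such horizons. We write $\tau$ for a uniformly random round in $\{1,\dots,T\}$, independent of the run.

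\section{Sharp Regret Bounds}
\label{sec:main}

\subsection{A lower bound for every bounded exploration schedule}

\begin{theorem}[Lower bound]
\label{thm:lower}
Suppose that $\beta\to\infty$ and $\beta=o(\epsilon^{-1/2})$. Every policy with exploration level at most $\beta$ satisfies
\[
\frac{\E[R_T]}{T}\ge\Big(\frac{\bar d}{2}-o(1)\Big)\frac{(\sigma^2\epsilon)^{1/4}}{\sqrt\beta}.
\]
\end{theorem}

Here $\beta$ is only an upper limit on the schedule, so the condition $\beta\to\infty$ does not exclude small exploration parameters. The next statement covers them explicitly and concerns realized regret.

\begin{corollary}[Realized regret]
\label{cor:realized}
There is a constant $c=c(d,k_S,\sigma)>0$ such that, for all $0<\epsilon\le c$, $T\ge1/\epsilon$ and $0\le\beta\le c\,\epsilon^{-1/2}$, every policy with exploration level at most $\beta$ satisfies
\[
\Prob\Big\{\frac{R_T}{T}\ge\frac{c\,\epsilon^{1/4}}{\sqrt{1+\beta}}\Big\}\ge c.
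\]
\end{corollary}

Both results are proved in Appendix~\ref{app:lower}. The starting point is the optimistic-parameter form of UCB, familiar from linear bandits \citep{abbasi2011}: the query $x_t$ maximizes $\mu_t+\Delta_t$, where
\[
\Delta_t=\sqrt{\beta_t}\,k_t(x_t,\cdot)/\sigma_t(x_t).
\]
The function $k_t(x_t,\cdot)$ is proportional to the Kalman gain. On average the filter cannot remove variance faster than the drift supplies it, so this function has mean square of order $p^2$ at most. Also $\sigma_t^2(x_t)\ge(1-o(1))p$. Hence $\Delta_t$ has mean square $\mathcal O(\beta p)$, and the queries stay within about $\sqrt{\beta p}$ of a slowly moving center. The motion of the center gives little information about the slope, because its effect can be explained by drift in the height. A Cram\'er--Rao argument then bounds the posterior variance of the slope from below.

\subsection{Exact regret with a constant exploration parameter}

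Let $\chi_D^2$ denote a variable that, given $D$, is chi-square with $D$ degrees of freedom, with $\chi_0^2=0$.

\begin{theorem}[Exact regret of constant-$\beta$ TV-GP-UCB]
\label{thm:exact}
Let $\beta_t\equiv\beta$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta\to\infty$ and $\beta=o(\epsilon^{-1/6})$, then
\[
\frac{2\sqrt\beta}{(\sigma^2\epsilon)^{1/4}}\;r_\tau\longrightarrow\chi_D^2\qquad\text{in distribution.}
\]
\item If $\liminf\beta/\log(1/\epsilon)>(d+2)/4$ and $\beta=o(\epsilon^{-1/14})$, then the means converge as well:
\[
\frac{\E[R_T]}{T}=\Big(\frac{\bar d}{2}+o(1)\Big)\frac{(\sigma^2\epsilon)^{1/4}}{\sqrt\beta}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The usual analysis charges each round the full confidence width $2\sqrt\beta\,\sigma_t(x_t)$. We use the selection rule differently. Since $x$ was not preferred to $x_t$, the variance of $f_t(x)$ that remains after conditioning on $f_t(x_t)$ must be small. This bounds $2r_t/\Gamma$ by a chi-square variable up to a negligible error. A truncated form of Theorem~\ref{thm:lower} shows that the bound is asymptotically attained. The extra conditions in part~(ii) are used only to prove uniform integrability.

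\section{Consequences for regret rates and exploration}
\label{sec:implications}

\subsection{The rate under logarithmic tuning}

\citet{mandl2026} suggest $\beta=\alpha(1+d)\log(1/\epsilon)+\mathcal O(1)$ and prove average regret $\widetilde{\mathcal O}(\epsilon^{\alpha/2})$. Here $\alpha=1/2$ for the squared exponential kernel and $\alpha=4\nu/(8\nu+3d)$ for Mat\'ern kernels. Under Assumption~\ref{ass:kernel}, both values exceed $(4+2d)/(8+7d)$, which implies $\alpha(1+d)>(d+2)/4$. Theorem~\ref{thm:exact}(ii) therefore applies to their tuning and gives
\begin{equation}
\frac{\E[R_T]}{T}\sim\frac{\bar d}{2\sqrt{\alpha(1+d)}}\,\frac{(\sigma^2\epsilon)^{1/4}}{\sqrt{\log(1/\epsilon)}}.
\label{eq:logtuning}
\end{equation}

\paragraph{Comparison with earlier bounds.}
For the squared exponential kernel, their exponent is exact. By Corollary~\ref{cor:realized}, so is the exponent in their prescribed-confidence bound at any fixed, sufficiently small failure probability. For the Mat\'ern kernels covered here, the true exponent is also $1/4$. For example, with $\nu=5/2$ and $d=2$ it replaces $5/26$.

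Their bound has leading term of order $\sqrt{\beta\tilde\gamma_T/T}$, where
\[
\tilde\gamma_T=\max_{x_{1:T}}\frac12\sum_{t=1}^T\log\big(1+\sigma^{-2}\sigma_t^2(x_t)\big)
\]
is the maximum information gain. Lemma~\ref{lem:budget}(i) and (iii) give $\tilde\gamma_T\asymp T\sqrt\epsilon$. The leading term is thus of order $\sqrt\beta\,\epsilon^{1/4}$, which exceeds the regret in Theorem~\ref{thm:exact}(ii) by a factor of order $\beta$.

\subsection{Dependence of the best $\beta$ on $\epsilon$}

\begin{corollary}[Polynomial exploration is necessary]
\label{cor:poly}
Suppose that constant-$\beta^*$ TV-GP-UCB has expected regret within a fixed factor of the infimum over all constant exploration parameters. Then $\beta^*=\Omega(\epsilon^{-1/14})$.
\end{corollary}

\begin{proof}
Otherwise $\beta^*=o(\epsilon^{-1/14})$ along a subsequence. Choose $\beta$ with $\beta^*+\log(1/\epsilon)=o(\beta)$ and $\beta=o(\epsilon^{-1/14})$. By Corollary~\ref{cor:realized} and Theorem~\ref{thm:exact}(ii), the ratio of the expected regrets at $\beta^*$ and at $\beta$ is $\Omega(\sqrt{\beta/(1+\beta^*)})$, which is unbounded.
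\end{proof}

This contradicts no claim of \citet{mandl2026}. They present $\log(1/\epsilon)$ as the value suggested by their bound, and they distinguish it from the best value for the policy. Their simulations show a logarithmic trend on a fixed $20\times20$ grid. The effect found here comes from locating the maximizer at ever finer resolution, so it requires a continuous domain.

\subsection{Other schedules and acquisition rules}

The growing schedule of \citet{bogunovic2016} has exploration level $\mathcal O(\log T)$. On horizons $T\ge1/\epsilon$ that are polynomial in $1/\epsilon$, its expected average regret is therefore $\Omega(\epsilon^{1/4}/\sqrt{\log(1/\epsilon)})$. For the greedy policy, and for any $\beta$ that does not depend on $\epsilon$, Corollary~\ref{cor:realized} gives $\Omega(\epsilon^{1/4})$.

Some other acquisition rules can be read as UCB with an adaptive parameter, a viewpoint used by \citet{wang2016}. Theorem~\ref{thm:lower} then applies to them as well.

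\begin{corollary}[Expected improvement]
\label{cor:ei}
If $x_t$ maximizes $\E[(f_t(x)-\max_{\cS}\mu_t)_+\mid\cF_t]$ in every round, then
\[
\frac{\E[R_T]}{T}\ge\Big(\frac{\bar d}{\sqrt2}-o(1)\Big)\frac{(\sigma^2\epsilon)^{1/4}}{\sqrt{\log(1/\epsilon)}}.
\]
\end{corollary}

\begin{proof}
The criterion is $\mathcal A(\mu_t(x),\sigma_t(x))$, where $\mathcal A(u,s)=\E_Z(u+sZ-\max\mu_t)_+$ and $Z$ is standard normal with distribution function $\Phi$. The function $\mathcal A$ is convex. Its gradient at $(\mu_t(x_t),\sigma_t(x_t))$ is $(\Phi(w),\Phi'(w))$, where $w=(\mu_t(x_t)-\max\mu_t)/\sigma_t(x_t)\le0$. A convex function lies above its tangent plane, so \eqref{eq:ucb} holds with $\sqrt{\beta_t}=\Phi'(w)/\Phi(w)\le1+|w|$. Comparing $x_t$ with a maximizer of $\mu_t$ gives
\[
\Phi'(w)\ge\mathcal A(\mu_t(x_t),\sigma_t(x_t))\ge\sqrt{p_*}\,\Phi'(0),
\]
where $p_*\sim p$ is the variance floor of Lemma~\ref{lem:budget}(i). Hence $w^2\le\log(1/p_*)$, and the exploration level is at most $(\frac12+o(1))\log(1/\epsilon)$.
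\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under logarithmic exploration, $1/4$ is the true drift exponent of time-varying GP-UCB for smooth kernels. The leading regret comes from exploring too little near the peak. It equals $(\sigma^2\epsilon)^{1/4}/(2\sqrt\beta)$ per interior coordinate of the maximizer, whatever the curvature there.

Our lower bound concerns policies of the form \eqref{eq:ucb} and is not a bound for all policies. We do not identify the best constant $\beta$, and our error terms come without explicit rates. We also do not treat Mat\'ern kernels with $2<\nu\le1+d/2$. Finally, we expect the upper restriction on $\beta$ in Theorem~\ref{thm:exact}(ii) to be an artifact of the integrability argument, since the limit law holds up to $\beta=o(\epsilon^{-1/6})$.

\appendix
\numberwithin{theorem}{section}

\section{The Posterior and the Maximizer}
\label{app:prelim}

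This appendix collects facts that hold for every policy. We assume $\epsilon\le1/2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $k_S$ and $\sigma$. We write $\E_t$ and $\Var_t$ for conditional moments given $\cF_t$.

\subsection{Norms and the Kalman recursion}

Fix $\nu_1\in(1+d/2,\nu_0)$ and $0<\kappa<\min\{1,\nu_0-2,\nu_1-1-d/2\}$. Let $\|\cdot\|$ be the norm of the Sobolev Hilbert space $W^{\nu_1,2}$ on the cube, and put $\|u\|_*=\|u\|_{W^{\nu_0,2}}+\|u\|_{C^{2,\kappa}}$. Sobolev embedding and Ehrling's lemma for compact embeddings give, for every $\zeta>0$,
\begin{equation}
\|u\|_{C^{1,\kappa}}\le C\|u\|,\qquad
\|u\|+\|u\|_{C^2}\le\zeta\|u\|_*+C_\zeta\|u\|_{L^2}.
\label{eq:embed}
\end{equation}
The spectral moment in Assumption~\ref{ass:kernel} gives $\E\|g\|_{W^{\nu_0,2}}^2<\infty$ and, by Kolmogorov's continuity theorem, $g\in C^{2,\kappa}$ almost surely. By Fernique's theorem, $\E\exp(c\|g\|_*^2)<\infty$.

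Given $\cF_t$, the error $e_t=f_t-\mu_t$ is a centered Gaussian process. Its covariance $k_t$ is the same as if the realized queries had been fixed in advance. Define
\[
s_t=\sigma_t(x_t),\qquad h_t=\frac{k_t(x_t,\cdot)}{s_t},\qquad Z_t=\frac{e_t(x_t)}{s_t},\qquad e_t^\perp=e_t-Z_th_t,\qquad V_t=\E_t\|e_t\|^2.
\]
Given $\cF_t$, the variable $Z_t$ is standard normal and independent of $e_t^\perp$. Moreover,
\begin{equation}
e_t^\perp(x_t)=0,\qquad |h_t(x)|\le\sigma_t(x),\qquad s_t=h_t(x_t)\le C\|h_t\|.
\label{eq:h}
\end{equation}
For a fixed design, $\mu_t$, $Z_th_t$ and $e_t^\perp$ are independent and centered, and their sum has the law of $g$. For any policy, $\mu_t=\E_tf_t$. Jensen's inequality therefore gives
\begin{equation}
\E_t\exp(c\|e_t\|_*^2)\le C,\qquad \E_t\exp(c\|e_t^\perp\|_*^2)\le C,\qquad \E\|\mu_t\|_*^2\le C,
\label{eq:moments}
\end{equation}
and also $\E_t\|e_t^\perp\|_{C^2}^2\le\E_t\|e_t\|_{C^2}^2$. Combining \eqref{eq:embed} and \eqref{eq:moments}, for every $\zeta>0$,
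\begin{equation}
\max_x\sigma_t^2(x)\le CV_t,\qquad
V_t+\E_t\|e_t\|_{C^2}^2\le\zeta+C_\zeta\max_x\sigma_t^2(x).
\label{eq:consistency}
\end{equation}
Finally, with an innovation $\iota_t$ that is standard normal given $\cF_t$, the Kalman recursion reads
\begin{equation}
\mu_{t+1}=\rho\mu_t+\frac{\rho\,s_t\,\iota_t}{\sqrt{\sigma^2+s_t^2}}\,h_t,\qquad
k_{t+1}=\rho^2\Big(k_t-\frac{s_t^2}{\sigma^2+s_t^2}\,h_t\otimes h_t\Big)+\epsilon k_S.
\label{eq:kalman}
\end{equation}
For a block $I=\{t_0,\dots,t_0+N-1\}$, we write $\avg{a_t}=N^{-1}\sum_{t\in I}a_t$.

\begin{lemma}[Variance floor and gain bound]
\label{lem:budget}
The following hold for every sequence of queries.
\begin{enumerate}[label=(\roman*)]
\item $\sigma_t^2(x)\ge p_*$ for all $t$ and $x$, where $p_*=p+\mathcal O(\epsilon)$ is the positive root of $v^2+\epsilon(\sigma^2-1)v=\epsilon\sigma^2$.
\item For every block $I$ and every bounded linear functional $\ell$ on $W^{\nu_1,2}$,
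\[
\rho^2\avg{\frac{s_t^2\,\ell(h_t)^2}{\sigma^2+s_t^2}}\le\epsilon\Var\ell(g)+\frac{\Var_{t_0}\ell(f_{t_0})}{N}.
\]
Also $\avg{s_t^2\|h_t\|^2}\le C(\epsilon+V_{t_0}/N)$ and $\max_{t\in I}V_t\le V_{t_0}+C\epsilon N$.
\item If $T\ge1/\epsilon$, then $T^{-1}\sum_{t\le T}(s_t^2+\|h_t\|^2)\le Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we reduce to a scalar filter, much as \citet{bardou2025} do. Fix $x$ and the design. The processes $f_j-f_j(x)k_S(x,\cdot)$, $j\ge1$, are jointly independent of the sequence $(f_j(x))_j$. Revealing them can only lower the posterior variance, and it reduces the observations to $k_S(x,x_j)f_j(x)+z_j$. Since $|k_S|\le1$, the resulting predictive variances satisfy $v_1=1$ and
\[
v_{j+1}\ge\frac{\rho^2\sigma^2v_j}{\sigma^2+v_j}+\epsilon.
\]
The right side is increasing in $v_j$ and has the fixed point $p_*\le1$. Hence $v_j\ge p_*$ for all $j$.

For (ii), the recursion \eqref{eq:kalman} gives
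\[
\Var_{t+1}\ell(f_{t+1})\le\Var_t\ell(f_t)-\frac{\rho^2s_t^2\,\ell(h_t)^2}{\sigma^2+s_t^2}+\epsilon\Var\ell(g).
\]
Summing over $t$ proves the first claim. The other two follow by also summing over the coordinate functionals of an orthonormal basis, using $s_t\le1$. For (iii), apply (ii) to $I=\{1,\dots,T\}$ and use (i) and \eqref{eq:h}.
\end{proof}

\subsection{Regularity of the maximizer}

For $x\in\cS$, let $J(x)=\{j:0<x^{(j)}<1\}$. The \emph{face} of $x$ consists of the points $x'$ with $J(x')=J(x)$ that agree with $x$ outside $J(x)$. For $F\in C^2(\cS)$ with a maximizer $x^\circ$, put
\[
\fq(F)=\inf_{x\ne x^\circ}\frac{F(x^\circ)-F(x)}{|x-x^\circ|^2}.
\]
We call $F$ \emph{regular} if $\fq(F)>0$ and $\partial_jF(x^\circ)\ne0$ for all $j\notin J(x^\circ)$. The maximizer is then unique. We write $J=J(x^\circ)$ and $D(F)=|J|$, and let $\nabla_J$ denote the gradient in the coordinates $J$. The matrix $H=-\nabla_J^2F(x^\circ)$ is positive definite. We regard $\mathbb R^J$ as a subspace of $\mathbb R^d$.

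\begin{lemma}[Quadratic growth]
\label{lem:growth}
For all $\eta>0$, $\Prob\{\fq(g)<\eta\}\le C\eta$. The function $g$ is almost surely regular, and $\Prob\{D(g)=d\}>0$.
\end{lemma}

\begin{proof}
Averages of $\cos(\xi\cdot x+\vartheta)$ over a small ball of frequencies $\xi$, weighted by $\hat k$, belong to the reproducing kernel Hilbert space (RKHS) of $k_S$. So every sinusoid is a $C^1(\cS)$ limit of RKHS functions. Approximating $\sin x^{(j)}$ for each $j$, and using $\cos1>1/2$, we obtain RKHS functions $\psi_1,\dots,\psi_d$ with
\[
\sum_j(\psi_j(x)-\psi_j(x'))^2\ge|x-x'|^2/4\qquad\text{on }\cS\times\cS.
\]
Let $\psi$ be one of them, rescaled to unit RKHS norm, so that $|\psi|\le1$. Write $g=Z\psi+g'$ with $Z$ standard normal and independent of $g'$, and condition on $g'$. The function $\Psi(z)=\max(g'+z\psi)$ is convex and $1$-Lipschitz, so $\Psi''$ is a measure of mass at most $2$. By the Hardy--Littlewood maximal inequality, for all $z$ outside a set of Lebesgue measure at most $C\eta$,
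\[
\Psi''([z-b,z+b])\le b/\eta\qquad\text{for all }b>0.
\]
This holds at $z=Z$ with probability at least $1-C\eta$. In that case $\Psi$ is differentiable at $Z$, with derivative $\psi(x^\circ)$ for any maximizer $x^\circ$ of $g$. Then, for all $x\in\cS$ and $b\in\mathbb R$,
\[
g(x)+b\psi(x)\le\Psi(Z+b)\le g(x^\circ)+b\psi(x^\circ)+b^2/(2\eta).
\]
The choice $b=\eta(\psi(x)-\psi(x^\circ))$ gives $g(x^\circ)-g(x)\ge\eta(\psi(x)-\psi(x^\circ))^2/2$. A union bound over the $d$ functions, and a rescaling of $\eta$, prove the first claim.

Bulinskaya's lemma states that a $C^1$ random field with values in $\mathbb R^{m+1}$ and uniformly bounded one-point densities almost surely has no zero on a compact set of dimension at most $m$ \citep[Proposition~6.11]{azais2009}. The covariance of $\nabla g(x)$ is the positive definite matrix $\int\xi\xi^\top\hat k(\xi)\,d\xi$. So the lemma applies to $(\nabla_Jg,\partial_jg)$ on each closed face with free coordinates $J$, for each $j\notin J$. This proves regularity.

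Finally, every uniform neighborhood of an RKHS function has positive probability. Hence so does every uniform neighborhood of $\sum_j\cos(x^{(j)}-\frac12)$. In a small such neighborhood, all maximizers are interior.
\end{proof}

\begin{lemma}[Stability of the maximizer]
\label{lem:stability}
Let $F$ be regular. Suppose that $u\to F$ in $C^2$ and $u'\to F$ in $C^1$ along a sequence, and let $x$ and $x'$ be maximizers of $u$ and $u'$. Then $x,x'\to x^\circ$, and both eventually lie in the face of $x^\circ$. If $u'-u\in W^{\nu_1,2}$, then
\[
x'-x=H^{-1}\nabla_J(u'-u)(x^\circ)+o(1)\|u'-u\|.
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}
\fq(F)\,|x'-x^\circ|^2\le2\|u'-F\|_\infty,
\label{eq:sqrt}
\end{equation}
so $x'\to x^\circ$. For $j\notin J$, eventually $\partial_ju'(x')\ne0$. The $j$th coordinate of $x'$ is then $0$ or $1$, and so equals that of $x^\circ$. The same argument applies to $x$. The first-order conditions $\nabla_Ju(x)=\nabla_Ju'(x')=0$ give
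\[
\nabla_J(u'-u)(x')=\nabla_Ju(x)-\nabla_Ju(x')=(H+o(1))(x'-x).
\]
By \eqref{eq:embed}, the left side has norm at most $C\|u'-u\|$ and differs from $\nabla_J(u'-u)(x^\circ)$ by at most $C|x'-x^\circ|^\kappa\|u'-u\|$.
\end{proof}

\section{Regret Lower Bound}
\label{app:lower}

This appendix proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:realized}. We first prove a pathwise bound on one block of rounds. We then show that a random block satisfies its hypotheses when the posterior concentrates, and that small regret forces the posterior to concentrate.

In the first two subsections, $\beta\to\infty$, $\beta p\to0$, and the policy has exploration level at most $\beta$. Put
\[
\Delta_t=\sqrt{\beta_t}\,h_t,\qquad m_t=\mu_t+\Delta_t.
\]
By \eqref{eq:h}, $m_t\le\mu_t+\sqrt{\beta_t}\,\sigma_t$, with equality at $x_t$. Hence \emph{$x_t$ maximizes $m_t$}. On a block $I$, define the smoothed mean by
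\[
\bar\mu_{t_0}=\mu_{t_0},\qquad\bar\mu_{t+1}=\bar\mu_t+\sqrt\epsilon\,(\mu_t-\bar\mu_t)\quad(t\in I).
\]

\subsection{One-block bound}

The next lemma is deterministic. In it, $\E_t$ and $\Var_t$ are integrals against the Gaussian posterior of a given realized history.

\begin{lemma}[One block]
\label{lem:block}
Let $F$ be a fixed regular function. Consider a sequence of realized histories and blocks such that $\theta:=\epsilon N\to0$, $\Gamma=o(\theta)$, and
\begin{equation}
\delta:=\max_{t\in I}\|\mu_t-F\|_{C^2}\to0,\qquad V_{t_0}=o(\theta),\qquad\avg{\|\mu_t-\bar\mu_t\|^2}=o(\beta p).
\label{eq:good}
\end{equation}
Then, for each fixed $K>27$,
\begin{align}
\avg{\min\{|s_t^2/p-1|,1\}}&\to0,\label{eq:blocka}\\
\avg{\E_t\min\{2r_t/\Gamma,dK\}}&\ge D(F)(1-27/K)-o(1).\label{eq:blockb}
\end{align}
\end{lemma}

\begin{proof}
Constants may depend on $F$. All $o(1)$ terms are uniform over the rounds under discussion. For those that come from Lemma~\ref{lem:stability}, this follows by applying it along an arbitrary sequence of such rounds.

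\medskip\noindent\textbf{Step 1 (size of the optimistic perturbation).}
Lemma~\ref{lem:budget}(ii) gives $\max_IV_t\to0$. By \eqref{eq:consistency}, $\max_Is_t\to0$ and $\max_I\E_t\|e_t\|_{C^2}^2\to0$. Recall that $\sigma^2\epsilon=p^2$. For any fixed bounded functional $\ell$ with $\Var\ell(g)=1$, Lemma~\ref{lem:budget}(ii) now gives
\begin{equation}
\avg{s_t^2\ell(h_t)^2}\le(1+o(1))p^2,\qquad\avg{s_t^2\|h_t\|^2}\le Cp^2.
\label{eq:gain}
\end{equation}
Since $s_t^2\ge p_*$ and $\beta_t\le\beta$,
\begin{equation}
\avg{\ell(\Delta_t)^2}\le(1+o(1))\beta p,\qquad\avg{\|\Delta_t\|^2}\le C\beta p.
\label{eq:Delta}
\end{equation}

Let $\eta=(\delta+\beta p)^{1/20}$, which tends to zero. Call a round \emph{typical} if $\|\Delta_t\|\le\eta$. The fraction of other rounds is at most $C\beta p/\eta^2=o(1)$. In typical rounds $m_t\to F$ in $C^1$, so $x_t\to x^\circ$ and $x_t$ lies in the face of $x^\circ$.

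Call a round \emph{far} if $|x_t-x^\circ|>\eta^2$. In a far round, \eqref{eq:ucb} gives
\[
\sqrt\beta\,s_t\ge\mu_t(x^\circ)-\mu_t(x_t)\ge\fq(F)\eta^4-2\delta\ge c\eta^4.
\]
By \eqref{eq:h} and \eqref{eq:gain}, $\avg{s_t^4}\le Cp^2$. The fraction of far rounds is therefore at most
\begin{equation}
C\beta^2p^2\eta^{-16}\le C\eta^4\beta p=o(\beta p).
\label{eq:far}
\end{equation}

To prove \eqref{eq:blocka}, take $\ell(u)=u(x^\circ)$. In typical rounds, $s_t^2=s_th_t(x_t)=s_t\ell(h_t)+o(1)s_t\|h_t\|$. So \eqref{eq:gain} gives $\avg{s_t^4\mathbf 1_{\{t\text{ typical}\}}}\le(1+o(1))p^2$. All but a fraction $o(1)$ of the rounds are typical, so $\avg{(s_t^4-p_*^2)\mathbf 1_{\{t\text{ typical}\}}}=o(p^2)$. The summands are nonnegative, and \eqref{eq:blocka} follows.

\medskip\noindent\textbf{Step 2 (dispersion of the queries).}
Assume $D(F)\ge1$, since otherwise \eqref{eq:blockb} is trivial. Let $\Lambda$ be the covariance of $\nabla_Jg(x^\circ)$. Choose a basis $(v_i)$ of $\mathbb R^J$ and numbers $\lambda_i>0$ with
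\begin{equation}
v_i^\top\Lambda v_j=\mathbf 1_{\{i=j\}},\qquad Hv_i=\lambda_i\Lambda v_i,\qquad\text{so that}\qquad H^{-1}=\sum_i\frac{v_iv_i^\top}{\lambda_i}.
\label{eq:basis}
\end{equation}
Fix $i$ and drop it from the notation until Step~4. Put
\[
G=\lambda\Gamma,\qquad\ell(u)=v\cdot\nabla_Ju(x^\circ),\qquad\phi=k_S(x^\circ,\cdot),\qquad\psi(x)=\Cov(\ell(g),g(x)).
\]
By stationarity, $g(x^\circ)$ and $\ell(g)$ are independent standard normal variables. Thus $|\phi|,|\psi|\le1$, $\phi(x^\circ)=1$, $\psi(x^\circ)=0$, and $\nabla_J\psi(x^\circ)=\Lambda v$. The ratio $Q=\psi/\phi$ is $C^1$ near $x^\circ$, with $Q(x^\circ)=0$ and $H^{-1}\nabla_JQ(x^\circ)=v/\lambda$.

Let $\bar x_t$ maximize $\bar\mu_t$, and define
\[
q_t=Q(\bar x_t),\qquad U_t=\psi(x_t)-q_t\phi(x_t).
\]
Each $\bar\mu_t$ is a convex combination of posterior means from the block, so $\|\bar\mu_t-F\|_{C^2}\le\delta$. By \eqref{eq:sqrt} and Lemma~\ref{lem:stability},
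\begin{equation}
|q_t|\le C\sqrt\delta,\qquad|q_{t+1}-q_t|\le C\sqrt\epsilon\,\|\mu_t-\bar\mu_t\|.
\label{eq:q}
\end{equation}
In a typical round, $|U_t|\le|Q(x_t)-Q(\bar x_t)|$. Lemma~\ref{lem:stability} with $u=\bar\mu_t$ and $u'=m_t$ then gives
\begin{equation}
|U_t|\le|\ell(\Delta_t)|/\lambda+o(1)\|\Delta_t\|+C\|\mu_t-\bar\mu_t\|.
\label{eq:U}
\end{equation}
In a round that is neither typical nor far, $|U_t|\le C\eta^2\le C\eta\|\Delta_t\|$, so \eqref{eq:U} holds there too. In far rounds, $|U_t|\le2$. Combining \eqref{eq:good}, \eqref{eq:Delta}, \eqref{eq:far}, \eqref{eq:q} and \eqref{eq:U} by Minkowski's inequality, we obtain
\begin{equation}
\avg{\Upsilon_t}\le(1+o(1))\frac{\beta p}{\sigma^2\lambda^2}=(1+o(1))\frac{\epsilon}{G^2},
\qquad\text{where }\Upsilon_t:=\frac{U_t^2}{\sigma^2}+\frac{2(q_{t+1}-q_t)^2}{\epsilon}.
\label{eq:info}
\end{equation}

\medskip\noindent\textbf{Step 3 (posterior variance of the slope).}
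Let $X_t=v\cdot\nabla_Jf_t(x_t)$. We show that
\begin{equation}
\avg{\min\{\Var_t(X_t)/G,\,3\}}\ge1-o(1).
\label{eq:slope}
\end{equation}
The variance depends only on the realized queries, so we may treat them as fixed. Write $f_j=A_j\phi+B_j\psi+f_j'$, where $A_j=f_j(x^\circ)$ and $B_j=\ell(f_j)$. The three sequences $(A_j)$, $(B_j)$ and $(f_j')$ are independent. The precision matrix of each of $(A_j)_{j\le t}$ and $(B_j)_{j\le t}$ has the quadratic form
\[
\mathcal Q(a)=a_1^2+\frac1\epsilon\sum_{j<t}(a_{j+1}-\rho a_j)^2.
\]
Revealing $(f_j')$ can only lower the variance of $X_t$. For a positive definite matrix $P$, we have $l^\top P^{-1}l\ge2l^\top u-u^\top Pu$ for all vectors $l,u$. Apply this to the posterior precision of $(A_j,B_j)_{j\le t}$. For all real sequences $a$ and $b$,
\begin{equation}
\Var_t(X_t)\ge2v\cdot\nabla_J(a_t\phi+b_t\psi)(x_t)-\mathcal Q(a)-\mathcal Q(b)-\frac1{\sigma^2}\sum_{j<t}\big(a_j\phi(x_j)+b_j\psi(x_j)\big)^2.
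\label{eq:CR}
\end{equation}
This is a Gaussian case of the posterior Cram\'er--Rao bound \citep{tichavsky1998}.

Put $n=G/\epsilon$. Since $\Gamma=p/\sqrt{\beta p}$ and $\Gamma=o(\theta)$, we have $n\to\infty$, $\epsilon n\to0$ and $n=o(N)$. Fix $w\in C^1([0,\infty))$ with $w(0)=1$ and $w=0$ on $[R,\infty)$. For a typical round $t\ge t_0+Rn$, take
\[
b_j=G\,w\big((t-j)/n\big),\qquad a_j=-q_jb_j\qquad(t_0<j\le t),
\]
and $a_j=b_j=0$ for $j\le t_0$. The path $b$ changes the slope, and $a$ changes the height so as to cancel the effect at $\bar x_j$.

The linear term in \eqref{eq:CR} equals $(2+o(1))G$, and the last sum equals $\sum_{j<t}b_j^2U_j^2$. Because $1-\rho=o(1/n)$, a Riemann sum gives $\mathcal Q(b)=G(\int w'^2+o(1))$. The identity
\[
a_{j+1}-\rho a_j=-q_{j+1}(b_{j+1}-\rho b_j)-\rho b_j(q_{j+1}-q_j)
\]
gives $\mathcal Q(a)\le o(G)+2\epsilon^{-1}\sum_{j<t}b_j^2(q_{j+1}-q_j)^2$. Therefore
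\[
\frac{\Var_t(X_t)}{G}\ge2-\int w'^2-o(1)-G\sum_{j=t_0}^{t-1}w\big((t-j)/n\big)^2\,\Upsilon_j.
\]
The right side is eventually at most $3$, so we may truncate the left side at $3$. By \eqref{eq:info}, the average of the last term over all $t\in I$ is at most
\[
Gn\Big(\int w^2+o(1)\Big)\avg{\Upsilon_t}\le\int w^2+o(1).
\]
The excluded rounds form a fraction $o(1)$ of the block. So the left side of \eqref{eq:slope} is at least $2-\int(w^2+w'^2)-o(1)$. Smooth truncations of $w(u)=e^{-u}$ bring the integral arbitrarily close to $1$, which proves \eqref{eq:slope}.

\medskip\noindent\textbf{Step 4 (from variance to regret).}
Let $t$ be typical, and put $\eta'=\max_{j\in I}(\E_j\|e_j\|_{C^2}^2)^{1/4}=o(1)$. With posterior probability $1-o(1)$, we have $\|e_t\|_{C^2}\le\eta'$. On this event $\|f_t-F\|_{C^2}=o(1)$ and $\omega:=\nabla_Jf_t(x_t)=o(1)$, so $x_t+H^{-1}\omega\in\cS$. Taylor's formula and \eqref{eq:basis} give
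\[
2r_t\ge2\big(f_t(x_t+H^{-1}\omega)-f_t(x_t)\big)\ge(1-o(1))\,\omega^\top H^{-1}\omega=(1-o(1))\,\Gamma\sum_i\frac{X_{t,i}^2}{G_i}.
\]
Consequently
\[
\E_t\min\{2r_t/\Gamma,dK\}\ge\sum_i\E_t\min\{X_{t,i}^2/G_i,K\}-o(1).
\]
Let $X$ be Gaussian with any mean, let $v'=\min\{\Var X,3\}$, and let $Z$ be standard normal. Then $X^2$ stochastically dominates $v'Z^2$. Since $\min\{y,K\}\ge y-y^2/K$ for $y\ge0$, we get $\E\min\{X^2,K\}\ge v'-27/K$. Applying this to $X_{t,i}/\sqrt{G_i}$ and using \eqref{eq:slope} for each $i$ proves \eqref{eq:blockb}.
\end{proof}

\subsection{Averaging over blocks}

\begin{proposition}
\label{prop:average}
Suppose that $\max_x\sigma_\tau(x)\to0$ in probability. Then $s_\tau^2/p\to1$ in probability and, for every $K>27$,
\begin{equation}
\liminf\E\min\{2r_\tau/\Gamma,dK\}\ge\bar d\,(1-27/K).
\label{eq:truncated}
\end{equation}
\end{proposition}

\begin{proof}
Since $\sigma_t\le1$, \eqref{eq:consistency} gives $\E V_\tau\to0$ and $\E\|e_\tau\|_{C^2}^2\to0$. Choose $N=\lceil\sqrt{\Gamma+\E V_\tau}/\epsilon\rceil$. Then $\theta=\epsilon N\to0$, $N/T\le\theta$, and $\Gamma+\E V_\tau=o(\theta)$. Let $t_0$ be uniform on $\{1,\dots,T-N\}$ and independent of the run. We check that \eqref{eq:good} holds in probability, with $f_{t_0}$ in place of $F$.

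First, $\E V_{t_0}\le2\E V_\tau=o(\theta)$, and similarly $\|\mu_{t_0}-f_{t_0}\|_{C^2}=o_P(1)$. Lemma~\ref{lem:budget}(ii) gives
\begin{equation}
\E\sum_{t\in I}s_t^2\|h_t\|^2\le C\theta.
\label{eq:blockgain}
\end{equation}

Second, by \eqref{eq:kalman}, $\mu_t-\mu_{t_0}$ is a Hilbert-space martingale minus $(1-\rho)\sum_{t_0\le j<t}\mu_j$. Doob's inequality, \eqref{eq:blockgain} and \eqref{eq:moments} give $\E\max_I\|\mu_t-\mu_{t_0}\|^2\le C\theta$. The process $\rho^{-(t-t_0)}\|\mu_t\|_*$ is a submartingale and $\rho^{-N}\to1$, so also $\E\max_I\|\mu_t\|_*^2\le C$. By \eqref{eq:embed}, these bounds imply $\max_I\|\mu_t-f_{t_0}\|_{C^2}=o_P(1)$.

Third, $u_t=\mu_t-\bar\mu_t$ satisfies $u_{t_0}=0$ and $u_{t+1}=(1-\sqrt\epsilon)u_t+\mu_{t+1}-\mu_t$. By \eqref{eq:kalman}, convexity of the squared norm, and $1-\rho\le\epsilon$,
\[
\E_t\|u_{t+1}\|^2\le(1-\sqrt\epsilon)\|u_t\|^2+\epsilon^{3/2}\|\mu_t\|^2+\sigma^{-2}s_t^2\|h_t\|^2.
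\]
Summing over the block and using \eqref{eq:blockgain} gives $\E\avg{\|u_t\|^2}\le C\sqrt\epsilon$. This is $o(\beta p)$ because $\beta\to\infty$.

There are thus events $\Omega$ with $\Prob(\Omega)\to1$ on which
\[
\max_I\|\mu_t-f_{t_0}\|_{C^2}+\frac{V_{t_0}}{\theta}+\frac{\avg{\|u_t\|^2}}{\beta p}
\]
is bounded by a deterministic sequence tending to zero. Fix $\zeta>0$. Since $f_{t_0}$ has the law of $g$, Lemma~\ref{lem:growth} and inner regularity provide a compact set $\mathcal K\subset C^2(\cS)$ of regular functions with $\Prob\{f_{t_0}\in\mathcal K\}\ge1-\zeta$.

We claim that \eqref{eq:blocka} and \eqref{eq:blockb} hold uniformly on $\Omega\cap\{f_{t_0}\in\mathcal K\}$, with $D(f_{t_0})$ in place of $D(F)$. Otherwise, select along a subsequence outcomes that violate one of them by a fixed margin. Along a further subsequence, $f_{t_0}\to F\in\mathcal K$, and eventually $D(f_{t_0})=D(F)$ by Lemma~\ref{lem:stability}. These outcomes satisfy \eqref{eq:good}, which contradicts Lemma~\ref{lem:block}.

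A uniform round of the random block has a law within $\mathcal O(N/T)$ of that of $\tau$ in total variation. The quantities in \eqref{eq:blocka} and \eqref{eq:blockb} are bounded and nonnegative. Taking expectations and then letting $\zeta\to0$ completes the proof.
\end{proof}

\subsection{Expected and realized regret}

\begin{lemma}[Small regret forces concentration]
\label{lem:concentration}
For any sequence of policies, $\E r_\tau\to0$ implies that $\max_x\sigma_\tau(x)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $x$ maximize $\sigma_t$. Given $\cF_t$, the difference $f_t(x)-f_t(x_t)$ is Gaussian with mean at least $-2\|\mu_t\|_\infty$ and standard deviation at least $\max\sigma_t-s_t$. Its positive part is at most $r_t$. With $Z$ standard normal, it follows that for all $b,M>0$,
\[
\E r_\tau\ge\E(bZ-2M)_+\cdot\Prob\{\max\sigma_\tau-s_\tau\ge b,\ \|\mu_\tau\|_\infty\le M\}.
\]
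So this probability tends to zero. The claim follows because $\|\mu_\tau\|_\infty=\mathcal O_P(1)$ by \eqref{eq:moments}, and $s_\tau=o_P(1)$ by Lemma~\ref{lem:budget}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\E[R_T]/T=\E r_\tau$. It suffices to consider subsequences along which $\E r_\tau/\Gamma$ is bounded. Then $\E r_\tau\to0$, so Lemma~\ref{lem:concentration} and Proposition~\ref{prop:average} give \eqref{eq:truncated}. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:realized}]
Suppose that the statement fails for $c=1/n$, for every $n$. Take a sequence of counterexamples with parameters $(\epsilon,T,\beta')$, and put $\beta=n^{1/4}(1+\beta')$. Then $\beta\to\infty$, $\beta\sqrt\epsilon\le n^{1/4}(n^{-1/2}+n^{-1})\to0$, and the policies have exploration level at most $\beta$. With $\Gamma$ defined from this $\beta$, we have $R_T/(T\Gamma)\to0$ in probability. Markov's inequality, applied to $\tau$ given the run, shows that $r_\tau/\Gamma\to0$ in probability. Since $r_\tau\le2\|f_\tau\|_\infty$ is uniformly integrable, $\E r_\tau\to0$. Lemma~\ref{lem:concentration} and Proposition~\ref{prop:average} now give \eqref{eq:truncated}. Its left side is zero and its right side is positive, a contradiction.
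\end{proof}

\section{Limit Law and Matching Upper Bound}
\label{app:upper}

This appendix proves Theorem~\ref{thm:exact}, so $\beta_t\equiv\beta$. We work at the round $t=\tau$ and omit the time index from $f,\mu,m,h,s,Z,e,e^\perp,r$ and $x^\star$. Put
\[
u=x^\star-x_t,\qquad\fq=\fq(f),\qquad\Theta(x)=m(x_t)-m(x)\ge0,\qquad\varsigma^2(x)=\sigma_t^2(x)-h(x)^2.
\]
Then $|u|^2\le r/\fq$, and $\varsigma^2(x)$ is the conditional variance of $e^\perp(x)$. Lemma~\ref{lem:budget}(iii) gives $\E\|h\|^2\le Cp$. Since $f=m+(Z-\sqrt\beta)h+e^\perp$,
\begin{equation}
f(x)-f(x_t)\le e^\perp(x)-\Theta(x)+C(|Z|+\sqrt\beta)\,\|h\|\,|x-x_t|.
\label{eq:decomp}
\end{equation}

\subsection{A variance inequality from the selection rule}

\begin{lemma}
\label{lem:variance}
For all $x\in\cS$ and $0\le z<\sqrt\beta$,
\[
z\,\varsigma(x)-\Theta(x)\le\frac{z^2|h(x)|}{2(\sqrt\beta-z)}.
\]
\end{lemma}

\begin{proof}
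The selection rule says $\mu(x)+\sqrt\beta\,\sigma_t(x)\le m(x_t)$, that is, $\sigma_t(x)\le h(x)+\Theta(x)/\sqrt\beta$. Squaring gives $\varsigma^2\le2|h|\Theta/\sqrt\beta+\Theta^2/\beta$. Hence
\[
z\varsigma-\Theta\le z\big(2|h|/\sqrt\beta\big)^{1/2}\sqrt\Theta-(1-z/\sqrt\beta)\,\Theta.
\]
Maximize the right side over $\sqrt\Theta\ge0$.
\end{proof}

\subsection{Convergence in distribution}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
The condition $\beta=o(\epsilon^{-1/6})$ is equivalent to $\beta p=o(\Gamma)$. The selection rule gives
\[
\max_x\sigma_t(x)\le s+2\|\mu\|_\infty/\sqrt\beta=o_P(1).
\]
So Proposition~\ref{prop:average} applies, and $s=(1+o_P(1))\sqrt p$. By \eqref{eq:consistency}, both $\E\|e\|_{C^2}^2$ and $\E\|e^\perp\|_{C^2}^2$ tend to zero.

We have $\|m-f\|_{C^1}\le\|e\|_{C^1}+C\sqrt\beta\|h\|=o_P(1)$ and $1/\fq=\mathcal O_P(1)$. Thus $u=o_P(1)$ by \eqref{eq:sqrt}, and
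\[
|h(x^\star)|\le s+C\|h\|\,|u|=(1+o_P(1))\sqrt p.
\]
Moreover, $x_t$ and $x^\star$ lie in the same face with probability tending to one. Indeed, $f$ lies in a compact set of regular functions with probability arbitrarily close to one. On such a set, a sufficiently small $C^1$ perturbation does not change the face of the maximizer, since otherwise a convergent subsequence would contradict Lemma~\ref{lem:stability}.

Given $\cF_t$, the vector $\nabla_{J(x_t)}e^\perp(x_t)$ is centered Gaussian. It is nondegenerate, because $\nabla g_t(x_t)$ is independent of $g_t(x_t)$ and of the past, and a positive multiple of it is an independent summand of $\nabla e^\perp(x_t)$. Let $\chi$ be the Mahalanobis norm of this vector. Conditionally, $\chi^2$ is chi-square with $|J(x_t)|$ degrees of freedom. Hence $\chi^2\to\chi_D^2$ in distribution and $\E\chi^2\to\bar d$.

For $x$ in the face of $x_t$, the linear form $\nabla e^\perp(x_t)\cdot(x-x_t)$ is at most $\chi$ times its conditional standard deviation. This holds simultaneously for all such $x$. The form differs from $e^\perp(x)$ by at most $C\|e^\perp\|_{C^2}|x-x_t|^2$. Therefore, throughout the face,
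\[
e^\perp(x)\le\chi\,\varsigma(x)+C\Big(\|e^\perp\|_{C^2}+\chi\,\big(\E_t\|e^\perp\|_{C^2}^2\big)^{1/2}\Big)|x-x_t|^2.
\]
Insert this in \eqref{eq:decomp} at $x=x^\star$. Apply Lemma~\ref{lem:variance} with $z=\chi$, which is less than $\sqrt\beta$ with probability tending to one. Using $|u|^2\le r/\fq$, we obtain
\[
r\le(1+o_P(1))\frac{\Gamma\chi^2}{2}+\mathcal O_P\big(\sqrt{\beta p}\big)\sqrt r+o_P(1)\,r.
\]
Since $\beta p=o(\Gamma)$, the middle term is $o_P(1)(\Gamma+r)$. It follows that
\begin{equation}
(2r/\Gamma-\chi^2)_+\to0\qquad\text{in probability.}
\label{eq:onesided}
\end{equation}

For $K>27$, put $\Xi_K=\min\{2r/\Gamma,dK\}-\min\{\chi^2,dK\}$. By \eqref{eq:onesided}, $\E(\Xi_K)_+\to0$. By \eqref{eq:truncated} and $\E\chi^2\to\bar d$, we have $\liminf\E\Xi_K\ge-27d/K$. So $\limsup\E|\Xi_K|\le27d/K$. Since $|\Xi_K|$ is nondecreasing in $K$, this forces $\E|\Xi_K|\to0$ for every fixed $K$. As $\chi^2$ is tight, $2r/\Gamma-\chi^2\to0$ in probability.
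\end{proof}

\subsection{Convergence of the mean}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
By part~(i), it suffices to show that $r/\Gamma$ is uniformly integrable. We use a confidence event for a single round, as in \citet{mandl2026}. Let $L=\log(1/\epsilon)$, and fix $b>0$ with $\liminf\beta/L>(1+b)(d+2)/4$. Constants may now depend on $b$ and on the margin in this inequality. Put
\[
M=\lceil\Gamma^{-(1+b)/2}\rceil,\qquad z^2=(1+b)(d+2)\log(1/\Gamma).
\]
Since $\log(1/\Gamma)=L/4+\frac12\log\beta+\mathcal O(1)$, we eventually have
\[
z^2\le CL\le C\beta,\qquad\sqrt\beta-z\ge c\sqrt\beta,\qquad LM^{-2}=o(\Gamma).
\]

\medskip\noindent\textbf{Step 1 (the confidence event).}
Let $\tilde\chi$ be the conditional Mahalanobis norm of the vector of all first and second derivatives of $e^\perp$ at $x_t$, defined with the pseudoinverse if necessary. Conditionally, $\tilde\chi^2$ is chi-square with at most $d+d^2$ degrees of freedom. Let $\mathcal E$ be the event that
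\[
|e^\perp(x)|\le z\,\varsigma(x)\text{ for all }x\in\{0,\tfrac1M,\dots,1\}^d,\qquad
|Z|\le z,\qquad\tilde\chi\le z,\qquad\|f\|_*+\|e^\perp\|_*\le L.
\]
Gaussian tail bounds and \eqref{eq:moments} give
\[
\Prob(\mathcal E^c)\le C(M^d+z^{d+d^2})e^{-z^2/2}+Ce^{-cL^2}\le C\Gamma^{1+b}.
\]
All moments of $r\le2\|f\|_\infty$ are bounded, so H\"older's inequality gives $\E[r\mathbf 1_{\mathcal E^c}]=o(\Gamma)$.

\medskip\noindent\textbf{Step 2 (three bounds on $\mathcal E$).}
Write $Y=\sqrt\beta\|h\|$, and let $x'$ be a grid point nearest to $x^\star$. It agrees with $x^\star$ outside $J(x^\star)$, so the linear term in Taylor's formula vanishes and $f(x^\star)-f(x')\le CLM^{-2}$. Applying \eqref{eq:decomp} and Lemma~\ref{lem:variance} at $x'$ gives
\[
r\le C\big(LM^{-2}+L\|h\|/\sqrt\beta+Y|x'-x_t|\big).
\]
We have both $|x'-x_t|\le\sqrt d$ and $|x'-x_t|\le\sqrt{r/\fq}+\sqrt d/M$. The first bound, and the second with Young's inequality, give respectively
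\begin{align}
r&\le C(LM^{-2}+Y),\label{eq:r1}\\
r&\le C\big(LM^{-2}+L\|h\|/\sqrt\beta+Y^2(1+1/\fq)\big).\label{eq:r2}
\end{align}

The second-order Taylor polynomial of $e^\perp$ at $x_t$ is everywhere at most $\tilde\chi$ times its conditional standard deviation. The remainder is at most $C\|e^\perp\|_*|x-x_t|^{2+\kappa}$. By \eqref{eq:moments}, on $\mathcal E$ we thus have $e^\perp(x)\le\tilde\chi\,\varsigma(x)+CL|x-x_t|^{2+\kappa}$ for all $x$. Applying \eqref{eq:decomp} and Lemma~\ref{lem:variance} at $x^\star$ gives
\[
r\le C\big(\tilde\chi^2\|h\|/\sqrt\beta+Y|u|+L|u|^{2+\kappa}\big).
\]
Let $\mathcal B=\mathcal E\cap(\{\fq<L^{-4}\}\cup\{r>\sqrt\Gamma\})$. On $\mathcal E\setminus\mathcal B$, we have $L|u|^{2+\kappa}\le L^{5+2\kappa}\Gamma^{\kappa/4}\,r=o(1)\,r$. Hence, on $\mathcal E\setminus\mathcal B$,
\begin{equation}
r\le C\big(\tilde\chi^2\|h\|/\sqrt\beta+Y^2/\fq\big).
\label{eq:r3}
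\end{equation}

\medskip\noindent\textbf{Step 3 (integration).}
Put $\eta=(\beta p)^{1/3}$. Then $\E Y^2\le C\eta^3$, and the condition $\beta=o(\epsilon^{-1/14})$ says that
\[
\eta^2/\Gamma=(\beta^7p)^{1/6}\to0.
\]
By \eqref{eq:r1}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:growth},
\[
\E\big[r\mathbf 1_{\mathcal E\cap\{\fq<\eta\}}\big]\le o(\Gamma)+C\eta^{3/2}\eta^{1/2}=o(\Gamma).
\]
By \eqref{eq:r1} and Markov's inequality, $\Prob(\mathcal E\cap\{r>\sqrt\Gamma\})\le C(\Gamma+\eta^{3/2})/\sqrt\Gamma\le C\Gamma^{1/4}$. With Lemma~\ref{lem:growth}, this gives $\Prob(\mathcal B)\le CL^{-4}$. Then \eqref{eq:r2} and the Cauchy--Schwarz inequality give
\[
\E\big[r\mathbf 1_{\mathcal B\cap\{\fq\ge\eta\}}\big]\le o(\Gamma)+CL\Gamma\sqrt{\Prob(\mathcal B)}+C\eta^2=o(\Gamma).
\]
On the rest of $\mathcal E$, \eqref{eq:r3} holds and $\fq\ge\eta$, so its last term has expectation at most $C\eta^2=o(\Gamma)$. Altogether,
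\[
r/\Gamma\le C\,\tilde\chi^2\|h\|/\sqrt p+\mathcal R,\qquad\mathcal R\ge0,\qquad\E\mathcal R\to0.
\]
The first term is bounded in $L^2$, because $h$ is $\cF_t$-measurable, $\E_t\tilde\chi^4\le C$ and $\E\|h\|^2\le Cp$. So $r/\Gamma$ is uniformly integrable, and part~(i) yields $\E[2r/\Gamma]\to\E\chi_D^2=\bar d$.
\end{proof}

\end{document}
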